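\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\dY}{\Delta Y}

\title{Sharp bounds for transporting difference-in-differences effects when unmeasured confounders modify the effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Difference-in-differences (DID) tolerates unmeasured confounding, but recovers an average effect only for the treated members of a study. Renson, Matthay and Rudolph showed that this effect can be transported to a target population if the unmeasured confounders do not modify it, and left open what can be learned otherwise. We answer this question using the same data. We determine the exact set of target effects in the treated, in the untreated and overall that are compatible with parallel trends, with linear constraints on the latent probabilities of treatment and selection, and with a chosen amount of effect modification. Their theorem is the case in which that amount is zero. We also prove a converse: under two nondegeneracy conditions, a target effect is point identified if and only if, in each covariate stratum, the assumptions exclude either effect modification or any shift in the confounder from the treated sample to the target. When effect modification is unrestricted and two density ratios are bounded, the sharp bounds are transported DID contrasts of transformed outcomes. This gives doubly robust estimators that allow data-adaptive nuisance estimation. An exactly solvable example shows that bounds designed for trials can miss the true effect, and that every valid bound based on outcome changes alone can be too wide by an arbitrary factor.
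\end{abstract}

\section{Introduction}
Difference-in-differences (DID) is widely used to evaluate policies whose adoption depends on factors that investigators cannot measure. Under parallel trends, it identifies the average effect among the treated units of the study \cite{abadie}. Decisions are often made for some other population, however. The unmeasured factors that motivated the design may be distributed differently there, and they may change how well the policy works.

Renson, Matthay and Rudolph \cite{renson} formalized this problem. Their Theorem 1 identifies target effects by averaging covariate-specific DID contrasts over the target population. Its central hypothesis, $U$-homogeneity, is that the unmeasured confounders $U$ do not modify the additive effect. They observe that this is hard to justify, even in their own application. They leave two tasks for future work: bounds that survive its failure, and inference without parametric nuisance models.

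Sensitivity analysis for transported effects has mostly been developed for randomized trials. Existing methods bound the shift in an unmeasured modifier \cite{nie}, the variation that it explains \cite{huang}, or the resulting bias \cite{zeng}, and Asiaee et al.\ \cite{asiaee} give sharp bounds under a bounded shift in the outcome distribution. The closest work that also allows confounding is that of Wang \cite{wang}, who bounds transported quantile effects by combining an arm-wise marginal sensitivity model with such a shift. Sensitivity analyses for DID instead address violations of parallel trends within the study \cite{rambachan,ovb}. Point identification under latent heterogeneity is possible with proxies or repeated measurements that satisfy further conditions \cite{xu,ishimaru}. To our knowledge, no earlier result gives the identified set for a transported DID effect. Two features set the problem apart. Parallel trends fixes the mean of a counterfactual distribution but not its shape. In addition, the pre-period outcome ties the two study arms together, so they cannot be bounded separately.

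This paper characterizes the identified set, determines when it is a single point, and estimates its endpoints when effect modification is unrestricted. Several of our tools have precedents. Density-ratio bounds and their extremal confounders come from the marginal sensitivity model \cite{tan,dornguo,dorn}. Such bounds are combined with limits on latent outcome heterogeneity in \cite{zhang}, and a limit on effect heterogeneity is used in \cite{ohnishi}. Viewing the pre-period outcome as a negative control follows \cite{sofer}. Dual formulas that remain valid at incorrect multipliers are exploited in \cite{dorn,ji}. Section \ref{sec:prelim} sets out the data and the DID assumptions, Section \ref{sec:id} gives the identification results, and Section \ref{sec:est} gives estimators. Section \ref{sec:ex} works through an example, and Section \ref{sec:disc} discusses limitations. Proofs are in the appendices.

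\section{Preliminaries}\label{sec:prelim}
We use the data structure of \cite{renson}. The indicator $S$ equals 1 in the study sample and 0 in the target population. A binary treatment $A$ and covariates $W$ are recorded in both. Real-valued outcomes $Y_0$ and $Y_1$, before and after treatment, are recorded only in the study. Thus we observe $O=(S,A,W,SY_0,SY_1)$, with distribution $P$. Write
\[
\dY=Y_1-Y_0,\qquad I_{as}=I(A=a,S=s),\qquad g_{as}(W)=\E[I_{as}\mid W],
\]
and let $\E_a$ denote expectation given $A=a,S=1$. Potential outcomes $Y_t(a)$ are integrable, and all variables take values in standard Borel spaces. Functions are measurable, and relations between random variables hold almost surely.

\begin{assumption}\label{a:cons} (Consistency) There is no interference, and $Y_t=Y_t(A)$ for $t=0,1$.
\end{assumption}

\subsection{Difference-in-differences in the study sample}
Let $m_a(W)=\E_a[\dY\mid W]$ and $\eta=m_1-m_0$.

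\begin{assumption}\label{a:ant} (No anticipation) $Y_0(0)=Y_0(1)=Y_0$.
\end{assumption}
\begin{assumption}\label{a:pos} (Positivity) $g_{11}(W)>0$, $g_{01}(W)>0$, and $\E|\eta(W)|<\infty$.
\end{assumption}
\begin{assumption}\label{a:pt} (Parallel trends) $\E_1[Y_1(0)-Y_0\mid W]=\E_0[Y_1(0)-Y_0\mid W]$.
\end{assumption}

Covariate strata absent from the target group of interest can be discarded before imposing Assumption \ref{a:pos}. Given the first three assumptions, Assumption \ref{a:pt} is equivalent to
\begin{equation}\label{eq:did}
\E_1[Y_1(1)-Y_1(0)\mid W]=\eta(W).
\end{equation}
We do not require trends to be parallel within levels of any unmeasured variable.

\section{Identification of transported treatment effects}\label{sec:id}
Let $G$ be one of the events $\{A=1,S=0\}$, $\{A=0,S=0\}$ and $\{S=0\}$, each taken to have positive probability, and put $g_G(W)=P(G\mid W)$. Define
\[
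\theta_G=\E[Y_1(1)-Y_1(0)\mid G],\qquad \psi_G=\E[\eta(W)\mid G].
\]
The three choices give the population average treatment effect in the treated (PATT), in the untreated (PATU) and overall (PATE). We use subscripts 1 and 0 for the first two. The conclusion of Theorem 1 in \cite{renson} is that $\theta_G=\psi_G$.

A \emph{model} is a joint distribution of $(S,A,W)$, the potential outcomes and an unmeasured variable $U$ of arbitrary dimension. It is \emph{compatible} if it satisfies the assumptions in force and generates $P$. The \emph{identified set} of an effect consists of its values in all compatible models.

\subsection{Motivating example}
The application in \cite{renson} concerns a federal ban on smoking in public housing. Air nicotine was measured in New York City, in public housing ($A=1$) and in subsidized private housing ($A=0$), and the effect was wanted for the whole country. Ventilation is a plausible unmeasured confounder. A ban may also matter more in a poorly ventilated building, in which case $U$-homogeneity fails. An investigator might still be willing to say how different ventilation can be across groups of buildings. Table \ref{tab:int} translates the assumptions below into this setting.

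\subsection{Na\"ive approach}
One might treat the study as a trial with outcome $\dY$ and apply a sensitivity analysis for trials. That analysis would reweight the distribution of $\dY$ among controls as though it were the distribution of $Y_1(0)-Y_0$ among the treated. Parallel trends equates only the means of these distributions. The treated can have more dispersed untreated trends than the controls, and the target can draw disproportionately from one tail. Section \ref{sec:ex} shows that the resulting error can be arbitrarily large.

\subsection{Sharp bounds under effect heterogeneity}
We keep the exchangeability conditions of \cite{renson}, in combined form.

\begin{assumption}\label{a:exch} (Latent exchangeability) $Y_t(a)\ind(A,S)\mid W,U$ for each $t,a\in\{0,1\}$.
\end{assumption}

Let $\tau(U,W)=\E[Y_1(1)-Y_1(0)\mid U,W]$. Let $\mathbf I$ be the vector of the four indicators $I_{as}$, and let $p(U,W)=\E[\mathbf I\mid U,W]$ be the vector of latent propensities. The investigator chooses probability vectors $v^1(w),\dots,v^K(w)\in\mathbb R^4$ and a function $\delta(w)\geq0$.

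\begin{assumption}\label{a:poly} (Constrained latent propensities) $p(U,W)$ lies in the convex hull $\mathcal C(W)$ of $v^1(W),\dots,v^K(W)$.
\end{assumption}
\begin{assumption}\label{a:het} (Bounded $U$-heterogeneity) $|\tau(U,W)-\eta(W)|\leq\delta(W)$.
\end{assumption}

Assumption \ref{a:poly} expresses a finite list of linear constraints, and is vacuous if $\mathcal C$ is the whole simplex. Let $F_{as}$ and $F_G$ be the distributions of $U$ given $W$ in the indicated groups. By Bayes' rule, $F_{as}$ has density $p_{as}/g_{as}$ with respect to the distribution of $U$ given $W$. Bounds on density ratios between groups are therefore linear in $p$. So is the condition $U\ind S\mid W$ implied by the selection diagram of \cite{renson}, which reads $p_{11}+p_{01}=g_{11}+g_{01}$. So is sampling that depends only on $(A,W)$, which reads $p_{a0}g_{a1}=p_{a1}g_{a0}$.

We say that type $k$ \emph{overlaps} at $w$ if $v^k_{11}(w)v^k_{01}(w)>0$. We impose two standing conditions. First, the nonzero values of $v^k_{11}$ and $v^k_{01}$ are at least some $\epsilon>0$. Second, either $\delta$ is bounded, or $\delta\equiv\infty$ and all types overlap everywhere. Define
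\[
T_k=\Big(\frac{I_{11}}{v^k_{11}}-\frac{I_{01}}{v^k_{01}}\Big)\dY-\eta(W)
\]
where type $k$ overlaps, and $T_k=0$ elsewhere. For $\omega=(\omega_1,\omega_0)\in\mathbb R^2$, put $\ell_k=\sum_a\omega_av^k_{a0}/P(A=a,S=0)$ and
\begin{equation}\label{eq:J}
J_k=\beta_kT_k+\delta\,\big|\ell_k+\kappa v^k_{11}-\beta_k\big|+t_k^\top(\mathbf I-v^k)+b_k\,\big(v^k_{01}I_{11}-v^k_{11}I_{01}\big).
\end{equation}
The \emph{multipliers} in \eqref{eq:J} are bounded functions $\kappa(W)$, $\beta_k(W)$, $t_k(W)\in\mathbb R^4$ and $b_k(W,Y_0)$, with $\beta_k=0$ wherever type $k$ does not overlap. If $\delta\equiv\infty$, we set $\beta_k=\ell_k+\kappa v^k_{11}$ and omit the second term.

\begin{theorem}\label{t:main} (Sharp transportability for difference-in-differences) Under Assumptions \ref{a:cons}--\ref{a:het}, the identified set $\Theta$ of $(\mathrm{PATT},\mathrm{PATU})$ is compact and convex. For every $\omega\in\mathbb R^2$,
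\begin{equation}\label{eq:main}
\max_{\theta\in\Theta}\,(\omega_1\theta_1+\omega_0\theta_0)=\omega_1\psi_1+\omega_0\psi_0+\inf\,\E\Big[\max_{1\leq k\leq K}J_k\Big],
\end{equation}
where the infimum is over the multipliers. It equals $-\infty$ exactly when no compatible model exists. Every point of $\Theta$ is attained by a model in which $U$ takes at most $K$ values.
\end{theorem}

The proof is in Appendix \ref{app:main}. A compact convex set is determined by its support function, so \eqref{eq:main} determines $\Theta$. Taking $\omega_a=\pm P(A=a\mid S=0)$ gives the sharp interval for the PATE. In \eqref{eq:J}, $\kappa$ enforces parallel trends, and $b_k$ enforces that units of one type have the same distribution of $Y_0$ in both arms. For data with finite support, \eqref{eq:main} is a linear program.

Theorem 1 of \cite{renson} is the case in which $\mathcal C$ is the simplex and $\delta=0$, where $\Theta=\{(\psi_1,\psi_0)\}$ by \eqref{eq:bias} below. Indeed, their Assumptions 8--11 imply our Assumption \ref{a:exch}, and adding $U$-homogeneity gives $\tau=\eta$. Their PATT result omits Assumptions 8 and 9. To recover it, replace $U$ by $(U,A)$ and reset $Y_1(1)$ to $Y_1(0)+\eta(W)$ for untreated units, which changes neither $P$ nor the PATT.

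It is natural to ask whether constraints on treatment and selection can replace $U$-homogeneity and still yield a single value. The next result settles this. For a probability vector $v$, let $v_G$ be the sum of its coordinates that belong to $G$.

\begin{theorem}\label{t:iff} (Characterization of point identification) In the setting of Theorem \ref{t:main}, suppose that
\begin{itemize}
\item[(a)] some compatible model has $\tau=\eta$ and has $p(U,W)$ in the relative interior of $\mathcal C(W)$;
\item[(b)] in the treated sample, the distribution of $Y_1$ given $(W,Y_0)$ is almost surely not a point mass.
\end{itemize}
Then $\theta_G$ is point identified if and only if, for almost every $w$,
\begin{equation}\label{eq:iff}
\delta(w)=0\qquad\text{or}\qquad v_G\,g_{11}(w)=v_{11}\,g_G(w)\ \text{ for all }v\in\mathcal C(w).
\end{equation}
In that case $\theta_G=\psi_G$.
\end{theorem}

The proof is in Appendix \ref{app:iff}. Condition (a) says that homogeneity can explain the data without reaching the boundary of the constraints. The second alternative in \eqref{eq:iff} says that the constraints force $F_G=F_{11}$. Hence, in each stratum, one must assume either that $U$ does not modify the effect or that it does not differ between the treated sample and the target group.

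\subsection{Bounds with no restriction on effect heterogeneity}
We now drop Assumption \ref{a:het}, and replace Assumption \ref{a:poly} by a quantitative form of the latent positivity conditions in \cite{renson}. Fix $\Gamma,\Lambda\geq1$.

\begin{assumption}\label{a:box} (Bounded latent imbalance) The functions $g_{11},g_{01},g_G$ are bounded away from zero and, as measures,
\[
\Gamma^{-1}F_{01}\leq F_{11}\leq\Gamma F_{01},\qquad \Lambda^{-1}F_{11}\leq F_G\leq\Lambda F_{11}.
\]
\end{assumption}

Put $\alpha=1/(\Lambda+1)$, $L=\Lambda-\Lambda^{-1}$, $x_+=\max(x,0)$ and $\rho_\Gamma(x)=\max(\Gamma x,x/\Gamma)$. Let $\gamma$ collect four bounded real functions $t(W)$, $\kappa(W)$, $b(W,Y_0)$ and $c(W,Y_0)$. Define the transformed outcomes
\begin{align*}
Z_1^\gamma&=\dY/\Lambda+L\,\big\{\alpha t+c+(\dY-t-b)_+\big\},\\
Z_0^\gamma&=\dY/\Lambda-L\,\big\{\rho_\Gamma\big((b-\dY)_++\kappa\dY-c\big)-\kappa\dY\big\},
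\end{align*}
and let $M_a^\gamma(W)=\E_a[Z_a^\gamma\mid W]$. The hinge terms are those of the variational formula for a tail mean \cite{rockafellar}.

\begin{theorem}\label{t:box} (Transportability without $U$-homogeneity) Under Assumptions \ref{a:cons}--\ref{a:exch} and \ref{a:box}, the identified set of $\theta_G$, if nonempty, is a compact interval $[\theta_G^-,\theta_G^+]$ with
\[
\theta_G^+=\inf_\gamma\Psi(\gamma),\qquad \Psi(\gamma)=\E\big[M_1^\gamma(W)-M_0^\gamma(W)\mid G\big].
\]
The same formula applied to $(-Y_0,-Y_1)$ gives $-\theta_G^-$.
\end{theorem}

The proof is in Appendix \ref{app:box}. The functional $\Psi$ is the transport formula of \cite{renson} with $Z_a^\gamma$ in place of $\dY$, and every choice of $\gamma$ gives a valid bound. The models that attain the bounds use only outcome values in the observed support, so the bounds remain sharp for outcomes known to be binary or bounded.

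There is also a closed form. Let $Q_a$ be the quantile function of $\dY$ given $W$ in study arm $a$. For $0\leq x\leq1/(\Gamma+1)$, define a density on $(0,1)$ by
\[
q_x(u)=\begin{cases}1/\Gamma,& x<u<x+\Gamma/(\Gamma+1),\\ \Gamma,&\text{otherwise.}\end{cases}
\]
The integral $\int_0^1q_xQ_0$ is continuous in $x$. It is at least $m_0$ at the left endpoint and at most $m_0$ at the right. Let $x=x(W)$ be the smallest point at which it equals $m_0$, and let $x'=x'(W)$ solve $\int_0^{x'}q_x=\alpha$.

\begin{proposition}\label{p:closed} (Closed form) In the setting of Theorem \ref{t:box},
\begin{equation}\label{eq:closed}
\theta_G^+\leq\E\bigg[\frac{\eta(W)}{\Lambda}+L\Big\{\int_{1-\alpha}^1Q_1(u)\,du-\int_0^{x'}q_x(u)Q_0(u)\,du\Big\}\,\bigg|\,G\bigg],
\end{equation}
with equality if $Y_0\ind(A,\dY)\mid W,S=1$. Consequently, \eqref{eq:closed} is the smallest valid upper bound that depends only on the distribution of $(S,A,W,S\dY)$.
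\end{proposition}

The proof is in Appendix \ref{app:closed}. The worst case inflates \emph{both} tails of the control distribution, in the proportions that preserve parallel trends. This contrasts with the single threshold of \cite{asiaee,dornguo}. At $\Gamma=1$, \eqref{eq:closed} is the bound of \cite{asiaee} applied to $\dY$.

\begin{table}[ht]
\centering
\begin{tabular}{|p{1.9in}|p{3.9in}|}
\hline
Assumption & Reading in the housing study, at a given level of indoor smoking\\
\hline
\ref{a:exch} (Latent exchangeability) & Buildings with equal ventilation have the same distribution of potential nicotine levels, whatever their housing program or location.\\[1ex]
\ref{a:poly} (Constrained latent propensities) & For instance, ventilation is distributed alike in New York and elsewhere, although it may be related to housing program differently.\\[1ex]
\ref{a:het} (Bounded $U$-heterogeneity) & At each level of ventilation, the effect of the ban is within $\delta$ of its average in New York public housing.\\[1ex]
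\ref{a:box} (Bounded latent imbalance) & The frequency of each level of ventilation in New York public housing is within a factor $\Gamma$ of that in the comparison buildings, and within a factor $\Lambda$ of that in the target group.\\
\hline
\end{tabular}
\caption{The assumptions on $U$ in the motivating example}\label{tab:int}
\end{table}

\section{Estimators}\label{sec:est}
We estimate $\theta_G^+$ of Theorem \ref{t:box} from $n$ independent copies of $O$. The lower endpoint is handled by changing signs. Let $P_n$ denote the sample mean, $I_G$ the indicator of $G$, and $r_a=g_G/g_{a1}$. Write $\|\cdot\|$ for the $L^2$ norm given $S=1$.

\subsection{Doubly robust estimator}
We use cross-fitting \cite{dml} with a fixed number of folds of nearly equal size. For each fold, the other folds are used to fit $\widehat r_a$, then $\widehat\gamma$, and then regressions $\widehat M_a$ of $Z_a^{\widehat\gamma}$ on $W$ in each arm. One way to obtain $\widehat\gamma$ is to minimize the training mean of $I_{11}\widehat r_1Z_1^\gamma-I_{01}\widehat r_0Z_0^\gamma$, which is convex in $\gamma$, over a class of functions. Define
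\[
H(\gamma,M,r)=I_G(M_1-M_0)+I_{11}r_1(Z_1^\gamma-M_1)-I_{01}r_0(Z_0^\gamma-M_0),\qquad
\widehat\theta^+=\frac{P_n\widehat H}{P_nI_G},
\]
where $\widehat H$ evaluates $H$ at the fits that exclude the observation's fold. For $\Lambda=1$ this is a cross-fitted version of the one-step estimator of \cite{renson}.

\subsection{Large-sample properties}
Let $\Psi_n$ be the average of $\Psi(\widehat\gamma)$ over folds, weighted by their sizes. Let $R_n$ be the largest value over folds of $\sum_a\|\widehat r_a-r_a\|\,\|\widehat M_a-M_a^{\widehat\gamma}\|$.

\begin{theorem}\label{t:est} (Validity and efficiency) In the setting of Theorem \ref{t:box}, suppose that the outcomes and all fitted functions are uniformly bounded.
\begin{itemize}
\item[(i)] We always have $\Psi_n\geq\theta_G^+$. If $R_n=o_p(1)$, then $\widehat\theta^+-\Psi_n=o_p(1)$.
\item[(ii)] Suppose $R_n=o_p(n^{-1/2})$ and $(\widehat\gamma,\widehat M,\widehat r)$ converges in norm, in probability, to $(\gamma^\dagger,M^{\gamma^\dagger},r)$ for some fixed $\gamma^\dagger$. Then
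\[
\widehat\theta^+-\Psi_n=P_nD+o_p(n^{-1/2}),\qquad D=\{H(\gamma^\dagger,M^{\gamma^\dagger},r)-\Psi(\gamma^\dagger)I_G\}/P(G).
\]
\item[(iii)] Suppose in addition that $\gamma^\dagger$ minimizes $\Psi$, that $\kappa^\dagger$ takes values in a compact subset of $(0,1)$, and that $\dY$ has a uniformly bounded density given $(W,Y_0,A,S=1)$. If $\|\widehat\gamma-\gamma^\dagger\|=o_p(n^{-1/4})$, then
\[
\sqrt n\,(\widehat\theta^+-\theta_G^+)\xrightarrow{d}N(0,\E[D^2]).
\]
If $\inf_\gamma\Psi(\gamma)$ is pathwise differentiable at $P$ in the nonparametric model, $D$ is its efficient influence function.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:est}. Under (ii), $\E[D^2]$ is consistently estimated by $P_n(\widehat H-\widehat\theta^+I_G)^2/(P_nI_G)^2$. If this variance is positive, the Wald upper limit covers $\theta_G^+$ with at least its nominal probability in large samples. This coverage needs neither a correct limit nor any rate for $\widehat\gamma$.

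\section{Example analysis}\label{sec:ex}
We evaluate the bounds exactly in a model without covariates. In study arm $a$, let
\[
\dY=m_a+\beta Y_0+\sigma e,
\]
where $Y_0$ and $e$ are independent standard normal variables and $\sigma>0$. Because $Y_0$ has the same distribution in both arms, subtracting $\beta Y_0$ from $\dY$ leaves the identified set unchanged (Appendix \ref{app:closed}). Proposition \ref{p:closed} then holds with equality, and by symmetry we may take $x=1/\{2(\Gamma+1)\}$. Let $\phi$ be the standard normal density and $z_u$ its $u$-quantile. If $\Gamma=1$ or $\Gamma(\Lambda-1)\geq2$, then $q_x=\Gamma$ on $(0,x')$ and $x'=\alpha/\Gamma$. The identified set is therefore the interval with endpoints
\begin{equation}\label{eq:gauss}
\eta\pm L\sigma\big\{\phi(z_\alpha)+\Gamma\phi(z_{\alpha/\Gamma})\big\}.
\end{equation}

Three comparisons follow. First, bounds for trials are too narrow. For $\Lambda=2$, the half-width in \eqref{eq:gauss} is $1.09\sigma$, $1.29\sigma$ and $1.66\sigma$ at $\Gamma=1$, $2$ and $10$. When $\beta=0$, the na\"ive approach reports $1.09\sigma$ in all three cases. For fixed $\Lambda>1$, the half-width is asymptotic to $(1-\Lambda^{-1})\sigma\sqrt{2\log\Gamma}$ as $\Gamma\to\infty$. Thus parallel trends and a bound on selection alone give no finite interval here, although a generous choice of $\Gamma$ costs little.

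Second, the pre-period outcome is informative even though it is not measured in the target. By Proposition \ref{p:closed}, the best valid interval based on $\dY$ alone is \eqref{eq:gauss} with $\sigma$ replaced by $\sqrt{\sigma^2+\beta^2}$. It is wider than the sharp interval by the factor $\sqrt{1+\beta^2/\sigma^2}$, which is unbounded. This applies to every valid method that uses only the arm-specific distributions of $\dY$.

Third, parallel trends is informative. At $\Lambda=1$ the identified set is $\{\eta\}$ for every $\Gamma$. If Assumption \ref{a:pt} is dropped and $\Gamma>1$, the construction in Appendix \ref{app:box} may inflate just one tail of $e$, and the set has positive length.

\section{Discussion}\label{sec:disc}
We have determined what a two-period DID study reveals about a target population when the unmeasured confounders may modify the effect. The identified set is available jointly for the PATT and PATU, and hence for the PATE. It reduces to the formula of Renson et al.\ under homogeneity. Theorem \ref{t:iff} shows that, within this class of assumptions and outside degenerate cases, an interval is unavoidable once the confounder can both modify the effect and differ in the target.

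Some limitations remain. The sensitivity parameters require subject knowledge. The data can refute small values of $\Gamma$, since the ratio of the conditional densities of $Y_0$ between arms must lie in $[\Gamma^{-1},\Gamma]$, but they cannot establish an upper limit. Our inference results cover Theorem \ref{t:box} and not the general constraints of Theorem \ref{t:main}. The condition on $\kappa^\dagger$ in Theorem \ref{t:est}(iii) can fail, for example when parallel trends does not bind at the upper endpoint. The confidence limit then remains valid under (ii) but may be conservative. Finally, we have not studied finite-sample performance or reanalyzed the housing data, whose clustering and survey design would need separate treatment.

\appendix
\numberwithin{equation}{section}
\section{Proofs of identification results}
We use the following standard form of Lagrange duality, with $\max\emptyset=-\infty$.

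\begin{lemma}\label{l:dual} Let $\mathcal K$ be a nonempty compact convex subset of a locally convex space. Let $f$ be a continuous affine function on $\mathcal K$, and let $\mathcal V$ be a vector space of such functions, with common zero set $\mathcal K_0$. Then $\max_{\mathcal K_0}f=\inf_{h\in\mathcal V}\max_{\mathcal K}(f+h)$.
\end{lemma}
\begin{proof}
The inequality $\leq$ is immediate. Take a real $r>\max_{\mathcal K_0}f$. By compactness, finitely many $h_1,\dots,h_m\in\mathcal V$ have no common zero on $\{f\geq r\}$. The image of $\mathcal K$ under $(f,h_1,\dots,h_m)$ is thus a compact convex set disjoint from $[r,\infty)\times\{0\}$. Strict separation gives $\mu_0\geq0$ and $h\in\mathcal V$ with $\max_{\mathcal K}(\mu_0f+h)<\mu_0r$. If $\mu_0>0$, divide $h$ by $\mu_0$. If $\mu_0=0$, multiply $h$ by a large constant. In either case the rescaled $h$ has $\max_{\mathcal K}(f+h)<r$.
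\end{proof}

\subsection{Proof of Theorem \ref{t:main}}\label{app:main}
Consider functions $\xi_k(O)\geq0$ with $\sum_k\xi_k=1$, and functions $z_k(W)$. Write $\pi_k=\E[\xi_k\mid W]$. Call $(\xi,z)$ \emph{feasible} if, for each $k$,
\begin{align}
&\E[\xi_k(\mathbf I-v^k)\mid W]=0,\label{c1}\\
&\E[\xi_k\,b(W,Y_0)(v^k_{01}I_{11}-v^k_{11}I_{01})\mid W]=0\quad\text{for all bounded }b,\label{c2}\\
&z_k=\E[\xi_kT_k\mid W]\quad\text{where type $k$ overlaps},\label{c3}\\
&\textstyle\sum_jv^j_{11}z_j=0,\label{c4}\\
&|z_k|\leq\delta\pi_k\quad\text{(omitted if }\delta\equiv\infty).\label{c5}
\end{align}
Steps 1 and 2 show that the effects in compatible models are exactly the values
\begin{equation}\label{eq:bias}
\theta_G=\psi_G+\E\Big[\sum_kv^k_Gz_k\Big]\Big/P(G)
\end{equation}
at feasible pairs, with one pair serving all three choices of $G$.

\medskip\noindent\emph{Step 1: from a model to a feasible pair.}
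Choose weights $\lambda_k(U,W)\geq0$ with $\sum_k\lambda_kv^k=p(U,W)$. They necessarily sum to one. Specifically, the possible weight vectors form a nonempty polytope, and we take the average of its vertices. Each vertex solves one of finitely many linear systems, so this choice is measurable. Define
\[
\xi_k=\E\Big[\lambda_k\,\frac{v^k_{AS}}{p_{AS}(U,W)}\,\Big|\,O\Big],\qquad z_k=\E[\lambda_k(\tau-\eta)\mid W].
\]
The denominator is positive almost surely, and $\sum_k\xi_k=1$. Since $p_{as}=0$ forces $\lambda_kv^k_{as}=0$, iterated expectation gives, for integrable $h(O)$,
\begin{equation}\label{eq:key}
\E[\xi_kI_{as}h\mid W]=v^k_{as}\,\E\big[\lambda_k\,\E(h\mid U,W,A=a,S=s)\,\big|\,W\big].
\end{equation}
Taking $h=1$ yields $\pi_k=\E[\lambda_k\mid W]$ and \eqref{c1}. For $s=1$ and $h=b(W,Y_0)$, the inner expectation does not depend on $a$, by Assumptions \ref{a:ant} and \ref{a:exch}. This gives \eqref{c2}. For $s=1$ and $h=\dY$, the inner expectation is $\E[Y_1(a)-Y_0\mid U,W]$, which gives \eqref{c3}. Next,
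\begin{equation}\label{eq:cell}
\sum_kv^k_{as}z_k=\E[p_{as}(\tau-\eta)\mid W]=\E\big[I_{as}\{Y_1(1)-Y_1(0)-\eta\}\mid W\big].
\end{equation}
With $a=s=1$, this and \eqref{eq:did} give \eqref{c4}. Summing over the cells in $G$ and taking expectations gives \eqref{eq:bias}. Assumption \ref{a:het} gives \eqref{c5}.

\medskip\noindent\emph{Step 2: from a feasible pair to a model.}
Draw $O$ from $P$, and set $U=k$ with probability $\xi_k(O)$. Then $P(U=k\mid W)=\pi_k$, and by \eqref{c1} the latent propensity vector is $v^U(W)$. For each $(k,w)$ with $\pi_k(w)>0$, define a distribution $N_{k,w}$ for $(Y_0,Y_1(0),Y_1(1))$ as follows.
\begin{itemize}
\item If type $k$ overlaps, \eqref{c1} and \eqref{c2} show that $Y_0$ has the same distribution given $(U,W)=(k,w)$ in both study arms. Draw $Y_0$ from it. Then draw each $Y_1(a)$ independently from the distribution of $Y_1$ given $(Y_0,U=k,W=w)$ in arm $a$.
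\item If $v^k_{a1}>0$ for exactly one $a$, draw $(Y_0,Y_1(a))$ from the distribution of $(Y_0,Y_1)$ given $(U,W)=(k,w)$ in that arm. Define the other outcome by $Y_1(1)-Y_1(0)=\eta+z_k/\pi_k$.
\item Otherwise, set $Y_0=Y_1(0)=0$ and $Y_1(1)=\eta+z_k/\pi_k$.
\end{itemize}
Keep $(S,A,W,U)$, discard the original outcomes, and draw potential outcomes from $N_{U,W}$ without reference to $(A,S)$. Define observed outcomes by Assumptions \ref{a:cons} and \ref{a:ant}. In each study arm, the distribution of the observed outcomes given $(U,W)$ is unchanged, so the model generates $P$. Assumptions \ref{a:exch} and \ref{a:poly} hold by construction. The potential outcomes are integrable because nonzero $v^k_{a1}$ are at least $\epsilon$, $\eta$ is integrable, and $\delta$ is bounded whenever the last two cases occur.

In every case $\pi_k\{\tau(k,W)-\eta\}=z_k$, using \eqref{c3} in the first. Thus \eqref{c5} gives Assumption \ref{a:het}, and \eqref{eq:cell} holds in this model. Condition \eqref{c4} now gives \eqref{eq:did}, which is parallel trends, and \eqref{eq:bias} follows as before.

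\medskip\noindent\emph{Step 3: duality.}
Suppose $\delta$ is bounded. Let $\mathcal K$ be the set of pairs with $\xi_k\geq0$, $\sum_k\xi_k=1$ and \eqref{c5}. It is a nonempty, bounded, convex subset of a product of $L^\infty$ spaces. It is weak-$*$ closed, since its defining inequalities can be tested against nonnegative integrable functions. By the Banach--Alaoglu theorem it is weak-$*$ compact. Conditions \eqref{c1}--\eqref{c4} hold exactly when
\begin{equation}\label{eq:lag}
\E\sum_k\Big[\xi_kt_k^\top(\mathbf I-v^k)+\xi_kb_k(v^k_{01}I_{11}-v^k_{11}I_{01})+\beta_k(\xi_kT_k-z_k)+\kappa v^k_{11}z_k\Big]
\end{equation}
vanishes for all multipliers. These functionals form a vector space, and they are weak-$*$ continuous because $T_k$ is integrable. Hence the feasible set is compact and convex, and so is its image $\Theta$ under \eqref{eq:bias}.

Apply Lemma \ref{l:dual} with $f=\E\sum_k\ell_kz_k$. In the sum of $f$ and \eqref{eq:lag}, the coefficient of $z_k$ is $\ell_k+\kappa v^k_{11}-\beta_k$. Maximizing over $z$ subject to \eqref{c5}, and using $\pi_k=\E[\xi_k\mid W]$, leaves $\E\sum_k\xi_kJ_k$. Maximizing over $\xi$ gives $\E\max_kJ_k$. This proves \eqref{eq:main}, including the case of an empty feasible set.

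If $\delta\equiv\infty$, use \eqref{c3} to eliminate $z$, and let $\mathcal K$ be the set of all $\xi$. The same argument applies, and the coefficient of $\xi_kT_k$ is now $\ell_k+\kappa v^k_{11}$. \qed

\subsection{Proof of Theorem \ref{t:iff}}\label{app:iff}
Suppose \eqref{eq:iff} holds. Then $\sum_kv^k_Gz_k=0$ for every feasible pair, by \eqref{c5} under the first alternative and by \eqref{c4} under the second. So $\theta_G=\psi_G$.

For the converse, apply Step 1 to the model in (a). It gives a feasible pair $(\xi,0)$, whose effect is $\psi_G$. A relative interior point of $\mathcal C$ has a representation with all weights positive. Hence each coordinate is positive at some vertex of the polytope of weights, and our choice has every $\lambda_k>0$. It follows that $\pi_k>0$, and that $\xi_k>0$ in the treated sample wherever $v^k_{11}>0$.

Suppose \eqref{eq:iff} fails with positive probability. At almost every $w$ where it fails, $(v^k_G)_k$ is not a multiple of $(v^k_{11})_k$: since $g(w)=\E[p\mid W=w]$ lies in $\mathcal C(w)$, the multiple would have to be $g_G/g_{11}$. There are finitely many indices, so there is a set $\mathcal E$ of covariate values, of positive probability, on which $\delta>0$ and one of the following holds with fixed indices.

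\medskip\noindent\emph{Case 1: $v^k_{11}=0<v^k_G$.} Type $k$ does not overlap, so $\delta$ is bounded. Change $z_k$ to $\delta\pi_k$ on $\mathcal E$. The pair stays feasible, and \eqref{eq:bias} strictly increases.

\medskip\noindent\emph{Case 2: $v^j_{11},v^k_{11}>0$ and $v^j_G/v^j_{11}>v^k_G/v^k_{11}$.} Let $\mu=\min(\xi_j,\xi_k)$, and let $V$ be a strictly increasing function of $\dY$ with values in $(0,1)$. For treated study units with $W\in\mathcal E$, set
\[
h=\mu\,\Big\{V-\frac{\E_1[\mu V\mid W,Y_0]}{\E_1[\mu\mid W,Y_0]}\Big\},
\]
and set $h=0$ for all other units. Then $|h|\leq\mu$ and $\E_1[h\mid W,Y_0]=0$. On $\mathcal E$, $\E_1[h\dY\mid W,Y_0]$ is a positive multiple of the covariance of $V$ and $\dY$ under the conditional distribution reweighted by $\mu$. Since $\mu>0$, that distribution is nondegenerate by (b), so the covariance is positive. Thus $\nu=\E[h\dY\mid W]>0$ on $\mathcal E$.

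On $\mathcal E$, let $d(W)=\min\{1,\ \delta\pi_jv^j_{11}/\nu,\ \delta\pi_kv^k_{11}/\nu\}$, and change the pair to
\[
\xi_j'=\xi_j+dh,\qquad \xi_k'=\xi_k-dh,\qquad z_j'=d\nu/v^j_{11},\qquad z_k'=-d\nu/v^k_{11}.
\]
The new weights are nonnegative and sum to one. Because $h$ is conditionally centered, $\pi$, \eqref{c1} and \eqref{c2} are unaffected. Conditions \eqref{c3} and \eqref{c4} follow by substitution, and \eqref{c5} follows from the choice of $d$. By \eqref{eq:bias}, the effect increases by
\[
\E\big[I(W\in\mathcal E)\,d\nu\,(v^j_G/v^j_{11}-v^k_G/v^k_{11})\big]/P(G)>0.
\]
In both cases the identified set contains a second point. \qed

\subsection{Proof of Theorem \ref{t:box}}\label{app:box}
Write $\bar\E_a[\cdot]=\E\{\E_a[\cdot\mid W]\mid G\}$. Let $\mathcal K$ now be the set of triples $(\xi,\zeta,q)$ of functions of $(W,Y_0,\dY)$ such that $0\leq\xi\leq1$ in the treated arm, and $0\leq\zeta\leq q$ and $\Gamma^{-1}\leq q\leq\Gamma$ in the control arm. Call a triple \emph{feasible} if, for all bounded $b(W,Y_0)$ and $c(W,Y_0)$,
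\begin{align}
\E_1[\xi\mid W]&=\alpha,\label{d1}\\
\E_0[\zeta b\mid W]&=\E_1[\xi b\mid W],\qquad \E_0[qc\mid W]=\E_1[c\mid W],\label{d2}\\
\E_0[q\dY\mid W]&=m_0.\label{d3}
\end{align}
We claim that the identified set consists of the values of
\begin{equation}\label{eq:obj}
\psi_G/\Lambda+L\big\{\bar\E_1[\xi\dY]-\bar\E_0[\zeta\dY]\big\}
\end{equation}
at feasible triples.

Given a compatible model, write $dF_G/dF_{11}=\Lambda^{-1}+LB(U,W)$ with $0\leq B\leq1$, taking $B=\alpha$ if $\Lambda=1$. Since $\Lambda^{-1}+L\alpha=1$, we have $\int B\,dF_{11}=\alpha$. Let $R=dF_{11}/dF_{01}$, and put
\[
\xi=\E_1[B\mid O],\qquad q=\E_0[R\mid O],\qquad \zeta=\E_0[BR\mid O].
\]
Then \eqref{d1} holds. Weighting controls by $R$ changes the distribution of $U$ to $F_{11}$. By Assumption \ref{a:exch}, the distribution of $Y_0$ and the mean of $Y_1(0)-Y_0$ given $(U,W)$ are the same in both arms. This gives \eqref{d2} and, with parallel trends, \eqref{d3}. For the same reason, $\E_1[\xi\dY\mid W]-\E_0[\zeta\dY\mid W]=\int B\tau\,dF_{11}$. Since $\int\tau\,dF_{11}=\eta$, the value of \eqref{eq:obj} is $\E[\int\tau\,dF_G\mid G]=\theta_G$.

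Conversely, take a feasible triple and condition on $W$. Consider two experiments.
\begin{itemize}
\item Draw $(Y_0,\Delta_1)$ from the treated distribution of $(Y_0,\dY)$. Then draw a Bernoulli variable $B$ with mean $\xi$.
\item Draw $(Y_0,\Delta_0)$ from the control distribution of $(Y_0,\dY)$ reweighted by $q$. Then draw a Bernoulli variable $B$ with mean $\zeta/q$.
\end{itemize}
By \eqref{d2}, the reweighted distribution has total mass one, and $(Y_0,B)$ has the same distribution in both experiments. Join them by making $\Delta_0$ and $\Delta_1$ independent given $(Y_0,B)$. Let $F_{11}$ be the resulting distribution of $U=(Y_0,\Delta_0,\Delta_1,B)$, and set
\[
dF_{01}=\frac{dF_{11}}{q(W,Y_0,\Delta_0)},\qquad dF_{10}=dF_{00}=(\Lambda^{-1}+LB)\,dF_{11},\qquad Y_1(a)=Y_0+\Delta_a.
\]
Under $F_{01}$, the pair $(Y_0,\Delta_0)$ has the observed control distribution. The target distributions have mass one by \eqref{d1}. Giving $(S,A,W)$ its observed distribution therefore yields a model that generates $P$. Assumption \ref{a:exch} holds because the potential outcomes are functions of $U$, and Assumption \ref{a:box} holds by construction. The bounds in that assumption also give integrability. Parallel trends is \eqref{d3}, and $\theta_G$ equals \eqref{eq:obj}. This proves the claim.

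The set $\mathcal K$ is convex and weak-$*$ compact, and the constraints and objective are affine and weak-$*$ continuous. So the identified set is a compact interval. Attach multipliers $t$, $b$, $c$ and $\kappa$ to the four equalities in \eqref{d1}--\eqref{d3}. The expression in braces in \eqref{eq:obj} becomes
\[
\bar\E_1\big[\alpha t+c+\xi(\dY-t-b)\big]+\bar\E_0\big[\zeta(b-\dY)+q(\kappa\dY-c)-\kappa\dY\big].
\]
Maximizing pointwise over $\xi$, then $\zeta$, then $q$ gives
\[
\bar\E_1\big[\alpha t+c+(\dY-t-b)_+\big]+\bar\E_0\big[\rho_\Gamma\big((b-\dY)_++\kappa\dY-c\big)-\kappa\dY\big].
\]
Multiplying by $L$ and adding $\psi_G/\Lambda$ gives $\Psi(\gamma)$, and Lemma \ref{l:dual} gives the upper endpoint. Changing the signs of the outcomes preserves all assumptions, which gives the lower endpoint. \qed

\subsection{Proof of Proposition \ref{p:closed}}\label{app:closed}
Condition on $W$ throughout. In each arm write $\dY=Q_a(V)$ with $V$ uniform, using independent randomization at atoms. Take a feasible triple. With $y=Q_1(1-\alpha)$, \eqref{d1} gives
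\[
\E_1[\xi\dY]\leq\alpha y+\E_1(\dY-y)_+=\int_{1-\alpha}^1Q_1.
\]

For the control arm, put $y'=Q_0(x')$, $f(s)=(y'-s)_+$ and $\bar q(u)=\E_0[q\mid V=u]$. We use the classical sign-change argument \cite{karlin} to show that
\begin{equation}\label{eq:cx}
\int\bar q\,f(Q_0)\leq\int q_x\,f(Q_0).
\end{equation}
This is an equality if $\Gamma=1$ or $Q_0$ is constant. Otherwise $0<x<1/(\Gamma+1)$, so $Q_0(x)$ and $Q_0(x+\Gamma/(\Gamma+1))$ are finite. Let $l$ be the affine function that agrees with $f$ at these two points, or a supporting line of $f$ there if they coincide. On the middle interval, convexity gives $(f-l)(Q_0)\leq0$, and $q_x-\bar q\leq0$. Off that interval both are nonnegative. Hence $\int(q_x-\bar q)\,(f-l)(Q_0)\geq0$. Both $q_x$ and $\bar q$ integrate to one and give $Q_0$ the mean $m_0$, so the term in $l$ vanishes. This proves \eqref{eq:cx}.

Since $\E_0\zeta=\alpha$ and $0\leq\zeta\leq q$, it follows that
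\[
-\E_0[\zeta\dY]\leq\E_0[qf(\dY)]-\alpha y'\leq\int q_xf(Q_0)-\alpha y'=-\int_0^{x'}q_xQ_0.
\]
Substituting in \eqref{eq:obj} proves \eqref{eq:closed}.

If $Y_0\ind(A,\dY)\mid W,S=1$, the triple
\[
\xi=\E_1[I(V>1-\alpha)\mid\dY],\qquad q=\E_0[q_x(V)\mid\dY],\qquad \zeta=\E_0[q_x(V)I(V<x')\mid\dY]
\]
is feasible and attains the bound. Any distribution of $(S,A,W,S\dY)$ can be completed with an independent $Y_0$, which proves the last assertion. \qed

\medskip
For Section \ref{sec:ex}, suppose $Y_0\ind A\mid W,S=1$. By dominated convergence, \eqref{d2} extends to $b=c=Y_0$. Hence $\E_0[\zeta Y_0\mid W]=\E_1[\xi Y_0\mid W]$ and $\E_0[qY_0\mid W]=\E_0[Y_0\mid W]$. Subtracting $\beta Y_0$ from $\dY$ thus changes neither $\eta$, the feasible set nor \eqref{eq:obj}.

\section{Proof of Theorem \ref{t:est}}\label{app:est}
\subsection{Double robustness and asymptotic linearity}
Theorem \ref{t:box} gives $\Psi_n\geq\theta_G^+$. For fixed bounded $(\gamma,\widetilde M,\widetilde r)$, conditioning on $W$ and using $g_G=g_{a1}r_a$ gives
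\begin{equation}\label{eq:rem}
\E H(\gamma,\widetilde M,\widetilde r)-P(G)\Psi(\gamma)=\sum_{a=0}^1(2a-1)\,\E\big[g_{a1}(\widetilde r_a-r_a)(M_a^\gamma-\widetilde M_a)\big].
\end{equation}
At the fitted functions this is $O(R_n)$, by the Cauchy--Schwarz inequality. Given its training data, each fold mean of $\widehat H$ has variance $O(1/n)$. Hence $P_n\widehat H=P(G)\Psi_n+O(R_n)+O_p(n^{-1/2})$, which proves (i).

For (ii), let $H^\dagger=H(\gamma^\dagger,M^{\gamma^\dagger},r)$. The transformed outcomes are Lipschitz in $\gamma$. Therefore $\widehat H\to H^\dagger$ in $L^2(P)$ and $\Psi_n\to\Psi(\gamma^\dagger)$, in probability. Chebyshev's inequality, applied to $\widehat H-H^\dagger$ in each fold given its training data, yields
\[
P_n\widehat H=P(G)\Psi_n+(P_n-\E)H^\dagger+o_p(n^{-1/2}).
\]
Subtracting $\Psi_nP_nI_G$ and dividing by $P_nI_G$ proves (ii). The same $L^2$ convergence and the law of large numbers give consistency of the variance estimator.

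\subsection{Sharpness and efficiency}
Below, $C$ denotes constants that may differ. For fixed $\dY$, each $Z_a^\gamma$ is a Lipschitz function of $\gamma\in\mathbb R^4$. It is affine along any segment on which the three quantities
\[
e_1=\dY-t-b,\qquad e_2=b-\dY,\qquad e_3=(b-\dY)_++\kappa\dY-c
\]
keep their signs. These are also Lipschitz in $\gamma$. Writing $d=\gamma-\gamma^\dagger$, we obtain
\begin{equation}\label{eq:taylor}
\big|Z_a^\gamma-Z_a^{\gamma^\dagger}-d^\top\nabla Z_a^{\gamma^\dagger}\big|\leq C|d|\;I\big(\min_i|e_i(\gamma^\dagger)|\leq C|d|\big)
\end{equation}
whenever no $e_i(\gamma^\dagger)$ is zero.

As a function of $\dY$, each $e_i(\gamma^\dagger)$ has at most two linear pieces. Their slopes lie in $\{1,-1,\kappa^\dagger,\kappa^\dagger-1\}$, and so are bounded away from zero. The bounded density then gives $P(\min_i|e_i(\gamma^\dagger)|\leq u\mid W,Y_0,A,S=1)\leq Cu$ for all $u\geq0$. In particular, \eqref{eq:taylor} holds almost surely.

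Now $\Psi(\gamma)=\E[I_{11}r_1Z_1^\gamma-I_{01}r_0Z_0^\gamma]/P(G)$, the $r_a$ are bounded, and $d$ depends only on $(W,Y_0)$. Taking expectations in \eqref{eq:taylor} shows that
\[
|\Psi(\gamma^\dagger+d)-\Psi(\gamma^\dagger)-\dot\Psi(d)|\leq C\|d\|^2
\]
for a linear functional $\dot\Psi$. Since $\gamma^\dagger$ is a minimizer, replacing $d$ by $\pm ud$ and letting $u\downarrow0$ gives $\dot\Psi=0$. Thus $\Psi_n-\theta_G^+=o_p(n^{-1/2})$. The normal limit follows from (ii) and $\E D=0$.

Finally, consider a path $dP_u=(1+uh)\,dP$ with $h$ bounded and of mean zero. Apply \eqref{eq:rem} under $P_u$, with $\gamma^\dagger$ and the nuisance functions of $P$. Both factors in the remainder are $O(u)$, so
\[
\Psi(\gamma^\dagger;P_u)=\Psi(\gamma^\dagger;P)+u\,\E[Dh]+O(u^2).
\]
The function $u\mapsto\inf_\gamma\Psi(\gamma;P_u)$ never exceeds this one and equals it at $u=0$. If it is differentiable there, its derivative is therefore $\E[Dh]$. Bounded mean-zero scores are dense in the nonparametric tangent space, so $D$ is the efficient influence function. \qed

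\end{document}
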